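\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\concept}[1]{``\textit{#1}''}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\bo}{\mathcal{O}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Co}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\title{Almost sure asymptotic phase for conservative templates\\ without normal hyperbolicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

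\begin{document}
\maketitle

\begin{abstract}
Let $\M$ be a compact, exponentially stable invariant manifold of a smooth flow, and suppose that the dynamics on $\M$ preserve a smooth volume.
We show that almost every trajectory in the basin converges exponentially to a single trajectory in $\M$, however weak the attraction, provided that the transverse dynamics have one of three forms.
They may be conformal to first order, as they always are in codimension one; autonomous, as under input--output linearization; or constant and pinched to first order.
Up to null sets, the flow is then conjugate to a linear, normally hyperbolic one.
Some such proviso is needed: in codimension two, an open set of trajectories can fail to have asymptotic phase.
The proviso can be dropped if a suitable, arbitrarily weak, fading noise is added.
The positive results rest on an asymptotic completeness theorem for exponentially decaying $\Cl^2$ perturbations of an arbitrary volume-preserving $\Cl^2$ diffeomorphism of a closed manifold.
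\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
A complicated system can be understood through a simple one when each of its motions eventually becomes indistinguishable from a motion of the simple one.
In the study of locomotion the simple system is called a \concept{template} and the complicated one its \concept{anchor} \citep{FK}.
\citet{KR} model the template as an attracting invariant manifold of the anchor, and require that it have \concept{asymptotic phase}, so that trajectories approach individual template trajectories.
They secure this property by two means: the phase map is built into the vector field, and a gain is raised until the manifold is normally hyperbolic.
The first requires command of the whole vector field which, as they point out, a mechanical system does not offer.
The second requires the attraction to outrun the contraction occurring inside the template.
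It is natural to ask what remains if one does neither, and merely makes the template attract at some exponential rate.

We answer this question for conservative templates.
These include the Hamiltonian ones, whether integrable, chaotic, or a mixture of the two.
To formulate the answer, let $f$ be a complete $\Cl^\infty$ vector field with flow $\phi_t$ on a Riemannian manifold $\B$.
Let $\M\subset\B$ be a compact, connected, boundaryless invariant $\Cl^\infty$ submanifold of codimension $d\geq1$, with basin of attraction $\B$.
We call $\M$ \concept{exponentially stable} if there are $C,\mu>0$ such that
\begin{equation*}
\dist(\phi_t(x),\M)\leq Ce^{-\mu t}\dist(x,\M)
\end{equation*}
for all $t\geq0$ and all $x$ near $\M$.
The template is $g:=f|_\M$, and we call it \concept{conservative} if it preserves a \concept{volume}, meaning a measure with smooth positive density.
Null sets always refer to such a measure.
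We say that $u(t)\geq0$ tends to zero \concept{exponentially} if $\limsup_{t\to\infty}t^{-1}\log u(t)<0$.

\begin{Def}\label{def:phase}
A point $x\in\B$ has \concept{asymptotic phase} $p\in\M$ if $\dist(\phi_t(x),\phi_t(p))\to0$ as $t\to\infty$.
A \concept{measurable phase map} is a Borel map $P$ into $\M$, defined on an invariant subset of $\B$ of full measure, such that:
\begin{enumerate}
\item $P\circ\phi_t=\phi_t\circ P$ for all $t$;
\item $\dist(\phi_t(x),\phi_t(P(x)))\to0$ exponentially for each $x$ in its domain;
\item the preimage under $P$ of a null subset of $\M$ is null.
\end{enumerate}
\end{Def}

Our main result, Theorem \ref{th:main}, is that an exponentially stable conservative template has a measurable phase map, \textit{with no relation between $\mu$ and the rates of the template}, in each of the following cases:
\begin{itemize}
\item the linearized transverse dynamics are conformal, which is automatic if $d=1$;
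\item $\M$ is the zero set of constraints obeying an autonomous differential equation;
\item the constraints obey a constant linear equation to first order, with decay rates differing by less than a factor of two.
\end{itemize}
The second case is the one produced by input--output linearization, a standard way of imposing virtual constraints on underactuated robots \citep{WGK}.
In all three cases the anchor is, up to null sets, conjugate to a linear normally hyperbolic flow.

None of the hypotheses can simply be deleted.
In particular, for every $d\geq2$ there is an exponentially stable anchor of a Hamiltonian flow on the sphere in which an open set of points has no asymptotic phase (Theorem \ref{th:counter}).
This failure disappears under noise: in \textit{every} exponentially stable anchor of a conservative template, a suitable fading noise restores asymptotic phase with probability one (Theorem \ref{th:noise}).
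Finally, the words ``almost every'' are essential, since the points with asymptotic phase can form a meager subset of an open region (Proposition \ref{prop:meager}).

The classical theorems on asymptotic phase assume a gap between the normal and tangential rates \citep{Fen,HPS}, as do their extensions to pseudotrajectories \citep{Hir,BH}.
Under the same hypothesis the flow is topologically conjugate to a linear one \citep{PS70,EKR}.
\citet{KS} remove hyperbolicity from this last statement when $\M$ is a point, and \citet{Kva} uses normal attraction to realize first-order dynamics in fully actuated second-order systems.
The gap can be replaced by a uniformly hyperbolic or partially hyperbolic structure on the attractor \citep{BR,LP}.
For decaying perturbations of conservative systems, solutions asymptotic to invariant tori were constructed by \citet{CL}.

The work closest to ours concerns riddled basins.
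\citet{AYYK} and \citet{ABS} used the absolute continuity of Pesin's stable manifolds to show that the stable manifolds of typical points of an invariant submanifold fill a set of positive measure.
We use their idea in Appendix \ref{app:matching}.
It cannot give full measure by itself, because it applies equally well to the counterexample of Theorem \ref{th:counter}.
What we add is a conservation of volume on the way to $\M$, which prevents trajectories from collecting in the holes between those stable manifolds, and an argument that turns the resulting approximate pairings of trajectories into an exact one.

We proceed as follows.
In \S\ref{sec:motivation} we prove Theorem \ref{th:complete} on fading perturbations of conservative maps.
In \S\ref{sec:main} we deduce the main result, and in \S\ref{sec:noise} we consider noise.
The examples of \S\ref{sec:examples} test the hypotheses one at a time.
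In \S\ref{sec:statistics} we show that the anchor inherits the statistics of the template.
In \S\ref{sec:general} we treat non-compact templates and mechanical systems, and describe what is left open.
The reader is assumed to know basic smooth dynamics and measure theory.
Appendix \ref{app:pesin} states the facts from Pesin theory that we need, and Appendices \ref{app:matching} and \ref{app:noise} contain the deferred proofs.

\section{Motivation: fading perturbations of conservative systems}\label{sec:motivation}
Suppose that $\B=\M\times\R^d$ and that the anchor has the form
\begin{equation*}
\dot p=g(p)+h(p,y),\qquad \dot y=-\mu y,\qquad h(p,0)=0.
\end{equation*}
Once $y(0)$ is fixed, $p$ obeys the template equation with an exponentially fading perturbation.
Our question then becomes one of scattering theory: do the perturbed and unperturbed trajectories pair off?
We treat it in discrete time.

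Let $N$ be a closed manifold with a volume $m$ of total mass one.
Let $T$ be a $\Cl^2$ diffeomorphism of $N$ preserving $m$.
Let $T_0,T_1,\ldots$ be $\Cl^2$ diffeomorphisms, which need not preserve $m$, such that
\begin{equation}\label{eq:fading}
\dist_{\Cl^2}(T_n,T)\leq Ce^{-cn}
\end{equation}
for some $C,c>0$.
Write $T^{(n)}:=T_{n-1}\circ\cdots\circ T_0$.

The Jacobian of $T_j$ with respect to $m$ is $1+\bo(e^{-cj})$.
Hence, as $j\to\infty$, the Jacobian of $T_j\circ\cdots\circ T_n$ converges uniformly to a positive continuous function $\rho_n$.
The measures $m_n:=\rho_nm$ have mass one, and
\begin{equation}\label{eq:measures}
(T_n)_*m_n=m_{n+1},\qquad \rho_n\to1\ \text{uniformly}.
\end{equation}

\begin{Th}\label{th:complete}
Under \eqref{eq:fading}, there is a measure-preserving Borel bijection $W$ from a full measure subset of $(N,m_0)$ onto a full measure subset of $(N,m)$ such that, for every $x$ in its domain,
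\begin{equation}\label{eq:asymptotic}
\dist\bigl(T^{(n)}(x),T^n(W(x))\bigr)\to0\quad\text{exponentially.}
\end{equation}
\end{Th}

In the language of scattering, the perturbation is \concept{asymptotically complete}.
If $e^{c}>\sup\|\D T^{-1}\|$, then the limit of $T^{-n}\circ T^{(n)}$ exists and satisfies \eqref{eq:asymptotic}; this is the classical rate condition.
For smaller $c$ that formula is not available.
Note that $T$ is not assumed to be ergodic, and that its Lyapunov exponents are arbitrary.

By a \concept{matching} we mean a measure-preserving Borel bijection from a Borel subset of $(N,m_0)$ onto a Borel subset of $(N,m)$ which satisfies \eqref{eq:asymptotic}.
Its \concept{size} is the measure of its domain.
The following lemma is proved in Appendix \ref{app:matching}.

\begin{Lem}\label{lem:matching}
There are matchings of size arbitrarily close to one.
\end{Lem}

We pass to size one by the alternating path argument familiar from the Cantor--Bernstein theorem.

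\begin{proof}[Proof of Theorem \ref{th:complete}]
Start with the empty matching.
At each step, adjoin a matching between the unmatched parts whose size is at least half the supremum of all such sizes.
The sizes adjoined are summable.
The union $W$ is therefore a matching whose unmatched sets $X\subset(N,m_0)$ and $Y\subset(N,m)$ admit no matching of positive size between their subsets.

Suppose that $m_0(X)=\kappa>0$, and choose a matching $W'$ of size greater than $1-\kappa$.
Put $S:=W^{-1}\circ W'$ wherever this is defined.
The partial map $S$ is injective, preserves $m_0$, and takes no value in $X$.
It follows that the sets $X,S(X),S^2(X),\ldots$ are pairwise disjoint.
Since $m_0$ is finite, for almost every $x\in X$ the sequence $x,S(x),S^2(x),\ldots$ ends at a point $\bar x$ where $S$ is undefined.
The map $x\mapsto\bar x$ is injective and measure-preserving.

Either $\bar x$ is outside the domain of $W'$, or $W'(\bar x)\in Y$.
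The first alternative occurs on a set of measure less than $\kappa$.
Thus $x\mapsto W'(\bar x)$ maps a subset of $X$ of positive measure into $Y$, injectively and preserving measure.
It satisfies \eqref{eq:asymptotic}, because the perturbed trajectories of any $z$ and $S(z)$ converge exponentially to the same unperturbed trajectory, and hence to each other.
This contradicts the choice of $W$, so $X$ and $Y$ are null.
\end{proof}

\section{Attractors carrying conservative templates}\label{sec:main}
In this section we apply Theorem \ref{th:complete} to anchors.
The manifold $N$ will be the boundary of a tube around $\M$, and depth in the tube will play the part of time.

\subsection{The setup}\label{sec:setup}
Let $f$, $\B$ and $\M$ be as in \S\ref{sec:intro}, with $\M$ exponentially stable and $g$ conservative.
Let $\pi:E\to\M$ be the normal bundle $\T\B|_\M/\T\M$, and let $L_t$ be the linear flow induced on $E$ by $\D\phi_t$.
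We identify a neighborhood of $\M$ in $\B$ with a neighborhood of the zero section of $E$, and write $y$ for the fiber coordinate.

Exponential stability of $\M$ is equivalent to uniform exponential decay of $\|L_t\|$.
One implication follows by differentiation.
For the other, the Euclidean structure $\int_0^{t_0}|L_ty|^2\,dt$ with $t_0$ large has a norm, again denoted $|y|$, for which
\begin{equation}\label{eq:adapted}
\tfrac{d}{dt}|y|\leq-\mu_0|y|
\end{equation}
along the trajectories of $f$ in some tube $\{|y|\leq r\}$, with $\mu_0>0$.

\subsection{Assumptions}\label{sec:assumptions}
We assume that \textit{at least one} of the following three conditions holds.

\subsubsection{Conformal contraction}\label{sec:A1}
There is a smooth Euclidean structure on $E$ in which every $L_t$ acts on each fiber as a multiple of an isometry.
This is no restriction if $d=1$.

\subsubsection{Autonomous constraints}\label{sec:A2}
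Near $\M$ there is a smooth submersion $G$ into $\R^d$ with $\M=G^{-1}(0)$ and $\D G\,f=a\circ G$, where $a$ is a smooth vector field defined near $0\in\R^d$.

\subsubsection{Constraints which are autonomous to first order}\label{sec:A3}
Near $\M$ there is a smooth submersion $G$ into $\R^d$ with $\M=G^{-1}(0)$ and $\D G\,f=AG+\bo(|G|^2)$.
Here $A$ is a constant matrix which is \concept{pinched}: for some $\kappa>0$, all its eigenvalues have real part in $(-2\kappa,-\kappa)$.

\subsection{Consequences of the assumptions}
Each assumption lets us regard a punctured neighborhood of $\M$ as a cylinder on which $f$ is asymptotically conservative.

\begin{Lem}\label{lem:cylinder}
There are a Euclidean structure on $E$ with unit sphere bundle $N$, a compact neighborhood $U$ of $\M$, and smooth coordinates $(z,s)\in N\times[0,\infty)$ on $U\setminus\M$ with the following properties, for some $C,c>0$.
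\begin{enumerate}
\item The distance from $(z,s)$ to $\pi(z)$ is at most $Ce^{-cs}$.
\item The vector field $f$ is given by $\dot z=X(z,s)$ and $\dot s=\alpha(z,s)>0$, where
\begin{equation*}
\|X(\cdot,s)-X_\infty\|_{\Cl^3}+\|\alpha(\cdot,s)-\alpha_\infty\|_{\Cl^3}\leq Ce^{-cs}.
\end{equation*}
\item The function $\alpha_\infty$ is smooth and positive, and depends only on $\pi(z)$.
The flow of $X_\infty$ is the restriction to $N$ of a smooth flow of linear isometries of $E$ covering the template.
\end{enumerate}
\end{Lem}

\begin{proof}
It suffices to obtain these properties for large $s$ and then to translate $s$.

Under \S\ref{sec:A1}, we have $|L_ty|=|y|\exp(-\int_0^t\alpha_\infty(\phi_\tau(\pi y))\,d\tau)$ for a smooth function $\alpha_\infty$ on $\M$.
Multiplying the metric by a positive function, we can replace $\alpha_\infty$ by its average over a long time, which is positive.
Put $y=e^{-s}z$ with $|z|=1$.
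In a local orthonormal frame, $f$ reads $\dot p=v(p,y)$, $\dot y=K(p,y)y$, with $v$ and $K$ smooth and $v(p,0)=g(p)$.
The fiber equation becomes
\begin{equation*}
\dot z=Kz-\langle Kz,z\rangle z,\qquad \dot s=-\langle Kz,z\rangle.
\end{equation*}
All right-hand sides are smooth functions of $(p,z,e^{-s})$ up to $e^{-s}=0$, where they reduce to the equations of $L_t$.
This gives the three properties.

Under \S\ref{sec:A2}, the map $(\pi,G)$ identifies a neighborhood of $\M$ with the product of $\M$ and a ball, and $\D G$ identifies $E$ with $\M\times\R^d$.
Exponential stability makes $0$ a hyperbolic sink of $a$.
Let $\chi_s$ be the flow of $a$, and let $\Sigma$ be a small ellipsoid about $0$ along which $a$ points inward.
We use $\Sigma$ as the unit sphere, so that $N=\M\times\Sigma$, and write $G=\chi_s(\sigma)$ with $\sigma\in\Sigma$.
Then
\begin{equation*}
\dot p=g(p)+h(p,\chi_s(\sigma)),\qquad\dot\sigma=0,\qquad\dot s=1,
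\end{equation*}
with $h(p,0)=0$.
By the variational equations at a hyperbolic sink, $\chi_s|_\Sigma$ tends to zero exponentially in $\Cl^3$.
The properties therefore hold with $X_\infty=(g,0)$ and $\alpha_\infty=1$.

Under \S\ref{sec:A3}, use the same coordinates with $\chi_s=e^{sA}$, and write $\dot G=AG+R(p,G)$.
The equation for $p$ is as before, and
\begin{equation*}
\dot\sigma+(\dot s-1)A\sigma=e^{-sA}R(p,e^{sA}\sigma).
\end{equation*}
The right-hand side has $\Cl^3$ norm $\bo(\|e^{-sA}\|\,\|e^{sA}\|^2)$, which decays exponentially by pinching.
Since $A\sigma$ is transverse to $\Sigma$, the same bound holds for $\dot\sigma$ and $\dot s-1$.
\end{proof}

\subsection{The resulting phase map}

\begin{Th}\label{th:main}
Let $\M$ be exponentially stable with a conservative template, and assume one of the conditions of \S\ref{sec:assumptions}.
Then $\M$ has a measurable phase map $P$.
In particular, almost every point of $\B$ has an asymptotic phase.

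Moreover, there is a smooth linear flow $\ell_t$ on $E$, covering the template, whose zero section is attracting and normally hyperbolic, and there is a Borel bijection $\Phi$ between invariant full measure subsets of $\B$ and $E$, such that
\begin{equation*}
\Phi\circ\phi_t=\ell_t\circ\Phi,\qquad P=\pi\circ\Phi.
\end{equation*}
Both $\Phi$ and $\Phi^{-1}$ preserve null sets.
\end{Th}

\begin{proof}
We use the coordinates of Lemma \ref{lem:cylinder}.
Let $\ell_t$ be the flow of $(X_\infty,\alpha_\infty)$ on $N\times\R$.
Identify $N\times\R$ with the complement of the zero section of $E$ by $(z,s)\mapsto e^{-\lambda s}z$.
By the third property, $\ell_t$ becomes a smooth linear flow which contracts the fibers at rate at least $\lambda\min\alpha_\infty$.
For large $\lambda$, the zero section is normally hyperbolic.

Take $s$ as the independent variable, and compare
\begin{equation*}
\frac{dz}{ds}=\frac{X(z,s)}{\alpha(z,s)}\qquad\text{with}\qquad\frac{d\bar z}{ds}=\frac{X_\infty(\bar z)}{\alpha_\infty(\bar z)}.
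\end{equation*}
Let $T_n$ be the solution map of the first equation from $s=n$ to $s=n+1$, and let $T$ be the time-one map of the second.
The field $X_\infty$ preserves the volume $m_N$ formed from the invariant volume of the template and the round measures of the fibers.
Hence $T$ preserves $\alpha_\infty m_N$.
The second property and Gr\"onwall's inequality give \eqref{eq:fading}.

Let $W$ be given by Theorem \ref{th:complete}.
For $z_0$ in its domain, let $z(s)$ and $\bar z(s)$ be the solutions starting at $z_0$ and $W(z_0)$.
They converge to each other exponentially, at integer values of $s$ and therefore at all values.
The times needed to reach depth $s$ are
\begin{equation*}
t(s)=\int_0^s\frac{ds'}{\alpha(z(s'),s')},\qquad \bar t(s)=\int_0^s\frac{ds'}{\alpha_\infty(\bar z(s'))}.
\end{equation*}
The difference of the integrands decays exponentially.
Thus $\bar t(s)-t(s)$ converges exponentially to a limit $\tau(z_0)$, which is a Borel function of $z_0$.

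Since $\alpha$ and $\alpha_\infty$ are bounded below by a positive constant, every trajectory of $\phi_t$ or $\ell_t$ outside $\M$ crosses $N\times\{0\}$ exactly once, and transversally.
We may therefore define
\begin{equation*}
\Phi\bigl(\phi_t(z_0,0)\bigr):=\ell_{t+\tau(z_0)}\bigl(W(z_0),0\bigr).
\end{equation*}
In the smooth coordinates supplied by the two flows, this map is $(z_0,t)\mapsto(W(z_0),t+\tau(z_0))$.
It is a conjugacy between invariant sets of full measure, and it preserves null sets in both directions by Fubini's theorem.

Consequently $P:=\pi\circ\Phi$ has the first and third properties in Definition \ref{def:phase}.
For the second, let $x=(z_0,0)$.
The point $\phi_{t(s)}(x)$ is exponentially close to $\pi(z(s))$.
The point $\phi_{t(s)}(P(x))$ is exponentially close to $\pi(\bar z(s))$, because $t(s)+\tau(z_0)-\bar t(s)\to0$ exponentially.
Since $t(s)$ is comparable to $s$, the proof is complete.
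\end{proof}

\begin{Rem}
Under \S\ref{sec:A2} or \S\ref{sec:A3}, the flow $\ell_t$ is the decoupled system $\dot p=g(p)$, $\dot y=-\lambda y$.
This is the sum of horizontal and vertical vector fields which the construction of \citet{KR} produces on $\M\times\R^d$.
In measurable coordinates, then, these anchors all arise from that construction with as high a gain as one likes.
\end{Rem}

\section{Arbitrary anchors and the effect of fading noise}\label{sec:noise}
We now drop the assumptions of \S\ref{sec:assumptions} and keep only the setup of \S\ref{sec:setup}.
Fix a Euclidean structure and a tube $U=\{|y|\leq r\}$ satisfying \eqref{eq:adapted}.
Let $Y_1,\ldots,Y_J$ be smooth vector fields spanning $\T\M$ at every point.
Let $\tilde Y_1,\ldots,\tilde Y_J$ be their horizontal lifts to $U$ by a metric connection on $E$.
For independent Brownian motions $w^1,\ldots,w^J$, consider the Stratonovich equation
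\begin{equation}\label{eq:sde}
dx_t=f(x_t)\,dt+\varepsilon e^{-\nu t}\sum_{j=1}^J\tilde Y_j(x_t)\circ dw^j_t .
\end{equation}

\begin{Th}\label{th:noise}
Let $\M$ be exponentially stable with a conservative template.
Let $\varepsilon>0$ and $0<\nu<\mu_0$.
For every $x_0\in U$, with probability one there is $p\in\M$ such that the solution of \eqref{eq:sde} satisfies $\dist(x_t,\phi_t(p))\to0$ exponentially.
\end{Th}

The noise fades more slowly than the distance to $\M$, so it eventually masks whatever influence the transverse variables have on the motion along $\M$.
The proof is given in Appendix \ref{app:noise}.

\section{Examples}\label{sec:examples}
Two of the examples are built with the following device.
By a \concept{shear} of $(\zeta,y)\in\R\times\R^d$ we mean a map which adds to one coordinate a polynomial in the others that vanishes when $y=0$.

\begin{Lem}\label{lem:realize}
Let $g$ be a smooth vector field on a closed surface $\M$.
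Let $f_0$ be the vector field $\dot p=g(p)$, $\dot y=-K(p)y$ on $\M\times\R^d$, with $K$ smooth, diagonal and positive.
Fix finitely many disjoint compact arcs lying on stable separatrices of saddles.
At the ends of each arc take two transversals, with a coordinate $\zeta$ which vanishes on the arc and is preserved by the transition map of $g$.
Assign a shear $\Theta$ to each arc.

Then there is a complete smooth vector field $f$, equal to $f_0$ on $\M$ and outside thin flow boxes along the interiors of the arcs, for which $\M$ is exponentially stable and the transition map along each arc equals $\Theta$ near $(\zeta,y)=0$.
\end{Lem}

\begin{proof}
The transition map $\Theta_0$ of $f_0$ multiplies each $y_i$ by a positive function of $\zeta$.
Hence, near the origin, the identity is joined to $\Theta_0^{-1}\circ\Theta$ by an isotopy fixing every point of $\{y=0\}$.
In flow box coordinates for $f_0$, add the generator of this isotopy along the middle of the arc.
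Multiply it by a cutoff which equals one for $|(\zeta,y)|\leq\delta$ and zero for $|(\zeta,y)|\geq2\delta$.
The transition map is now $\Theta$ near the origin.

The added field vanishes on $\M$, so its linearization along $\M$ is bounded independently of $\delta$.
A template trajectory which meets its support goes on to pass near a saddle, and stays there for a time which tends to infinity as $\delta\to0$.
For small $\delta$ the contraction by $K$ therefore prevails, and $\|L_t\|$ decays exponentially.
\end{proof}

\subsection{Basic examples}
\subsubsection{Slow attraction}
The system $\dot\theta=1+y^2$, $\dot y=-y^3$ on $S^1\times\R$ has a conservative template and an autonomous constraint.
If $y(0)\neq0$, then $\int_0^\infty y^2\,dt=\infty$ and there is no asymptotic phase.
This familiar example (compare \citet{KA}) shows that asymptotic stability cannot replace exponential stability.

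\subsubsection{A dissipative template}
Let $g$ be a vector field on a closed surface which reads $\dot u=u$, $\dot v=-2v$ in a chart containing $[-2,2]^2$.
Suppose that it has a homoclinic loop along which the point $(1,\zeta)$ flows to $(\zeta,1)$ for small $\zeta$.
Apply Lemma \ref{lem:realize} with $d=1$, $K=1/2$ and $\Theta(\zeta,y)=(\zeta+y,y)$.
For small $\zeta>0$ and small $y$, the return map to $\{v=1\}$ is
\begin{equation*}
(\zeta,y)\mapsto\bigl(\zeta^2+y\zeta^{1/2},\ y\zeta^{1/2}\bigr),
\end{equation*}
and the return time is $\log(1/\zeta)+\bo(1)$.
For small $\delta$ the open set $\{0<y<\zeta<2y<\delta\}$ is mapped into itself, and there the ratio of successive return times tends to $3/2$.
For template trajectories which approach the loop in this way, the ratio tends to $2$.
The return times of two asymptotic trajectories would differ by $o(1)$, so no point of this open set has an asymptotic phase.
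Conservation of volume is thus needed even in codimension one.

\subsubsection{A meager set of full measure}
\begin{Prop}\label{prop:meager}
There is a system on $(\R/\Z)^2\times\R$ satisfying the hypotheses of Theorem \ref{th:main} in which the points having an asymptotic phase form a meager subset of some nonempty open set.
\end{Prop}

\begin{proof}
For the template we take one of the area-preserving flows on the torus studied by \citet{Arn}, with one center and one hyperbolic saddle.
It has a closed transversal $\Gamma=\R/\Z$ on which $0$ flows into the saddle.
Every other $x\in\Gamma$ returns at $x+\omega$, with $\omega$ irrational, after a time $\tau(x)$.
The function $\tau$ is bounded below by a positive constant, tends to infinity at $0$, and satisfies $\tau(x)=\beta\log(1/x)+\bo(1)$ as $x\downarrow0$, for some $\beta>0$.

Let $\dot y=-\mu y$ with $0<\mu\beta<1$.
In an annulus just upstream of $\Gamma$, with coordinates $(x,\vartheta)$ in which $g=\partial_\vartheta$, add a term $y\,b(\vartheta)\partial_x$.
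For a suitably normalized bump function $b$, the return map to $\Gamma\times(0,1)$ is
\begin{equation*}
y_{n+1}=y_ne^{-\mu\tau(x_n)},\qquad x_{n+1}=x_n+\omega+y_{n+1}.
\end{equation*}
It is a local diffeomorphism where $x\neq0$.
The initial points which eventually reach $x=0$ therefore lie on countably many curves.
Extend the formulas continuously by $e^{-\mu\tau(0)}:=0$.
Then $x_n-n\omega$ converges uniformly to the continuous function $\xi:=x_0+\sum_{j\geq1}y_j$ of the initial point.

Suppose that a trajectory returns forever and has an asymptotic phase.
At late times its crossings of $\Gamma$ are matched by crossings of the template trajectory, with errors in time and position tending to zero.
The template crossings must then be the points $\xi+n\omega$, and
\begin{equation}\label{eq:times}
\tau(x_n)-\tau(\xi+n\omega)\to0.
\end{equation}
It follows that $\xi$ is not constant on any open set.
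Otherwise the map $P$ of Theorem \ref{th:main} would send a set of positive measure into countably many trajectories.

Fix $n_0$ and an open ball $O\subset\Gamma\times(0,1)$, and shrink $O$ so that $x_j\neq0$ on $O$ for $j<n_0$.
Since $\xi$ is not constant on $O$, there is an open arc $I$ such that $x_n(O)\supset I+n\omega$ for all large $n$.
Hence some point of $O$ has $x_n=0$, and we take the least such $n\geq n_0$ for that point.
Near it, $(x_n,y_n)$ are local coordinates.
So $O$ contains points with $x_n=\delta\downarrow0$ and $y_n$ fixed.
At these points $\xi+n\omega=\delta+\sum_{j>n}y_j$ is comparable to $\delta^{\mu\beta}$, and
\begin{equation*}
\tau(x_n)-\tau(\xi+n\omega)=\beta(1-\mu\beta)\log(1/\delta)+\bo(1).
\end{equation*}
Therefore the open set $\bigcup_{n\geq n_0}\{\tau(x_n)>\tau(\xi+n\omega)+1\}$ is dense for every $n_0$.
By Baire's theorem, \eqref{eq:times} fails on a residual subset of $\Gamma\times(0,1)$.
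Flowing this section for a short time gives the required open set.
\end{proof}

A continuous retraction $\B\to\M$ commuting with the flow would give every point an asymptotic phase.
The phase map in Theorem \ref{th:main} therefore cannot in general be made continuous.

\subsection{An extended example}
We now show that the assumptions of \S\ref{sec:assumptions} cannot be omitted.
The transverse variables will measure the energy of the template, correct it, and then be reset, in the manner of Maxwell's demon.
The resulting open set resembles the wandering domains of \citet{CV}.

\begin{Th}\label{th:counter}
There is a Hamiltonian flow on $S^2$ which, for every $d\geq2$, has a $\Cl^\infty$ exponentially stable anchor of codimension $d$ whose basin contains a nonempty open set of points without asymptotic phase.
\end{Th}

\begin{proof}
It suffices to treat $d=2$, since further coordinates obeying $\dot y=-y$ can be appended.

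\emph{The template.}
Let $H$ be a large multiple of $x_1^2-x_3^2$ on $S^2\subset\R^3$.
This is a Morse function, and a component of $\{H>0\}$ is bounded by a cycle of two saddles.
Near each saddle choose a Morse chart containing $[-2,2]^2$, in which $H=uv$ and this component is the positive quadrant.
Choose the area form so that the Hamiltonian flow reads $\dot u=u$, $\dot v=-v$ in both charts.
We use $\zeta=H$ as the coordinate on the entrances $\{v=1\}$ and exits $\{u=1\}$.
Passing a saddle takes time $\log(1/H)$.

\emph{The anchor.}
Write $y=(a,b)$.
Let $K=\mathrm{diag}(1/12,1/2)$ on the first square and $K=\mathrm{diag}(1/20,5)$ on the second.
Apply Lemma \ref{lem:realize} to the two connections, with the shears shown below.
For small $H>0$ and small $y$, one circuit then consists of four steps:
\begin{align*}
\text{first saddle:}&\quad a_1=aH^{1/12},\qquad b_1=bH^{1/2};\\
\text{first connection:}&\quad H'=H-3b_1+2a_1^3+a_1^5;\\
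\text{second saddle:}&\quad a'=a_1(H')^{1/20},\qquad b_2=b_1(H')^{5};\\
\text{second connection:}&\quad b'=b_2+(a')^2.
\end{align*}
The return map to the first entrance is $(H,a,b)\mapsto(H',a',b')$.

\emph{A trapping region.}
Put $\eta:=H^{1/4}$, and let $\Omega$ be the nonempty open set
\begin{equation*}
0<a<a_0,\qquad|\eta/a-1|<a^9,\qquad|b/a^2-1|<a^{18}.
\end{equation*}
We claim that $\Omega$ is mapped into itself if $a_0$ is small.
We have $a_1^3=a^3\eta$ and $b_1=b\eta^2$, so on $\Omega$
\begin{equation*}
H-3b_1+2a_1^3=\eta(\eta-a)^2(\eta+2a)-3\eta^2(b-a^2)=\bo(a^{22}).
\end{equation*}
Since $a_1^5$ is comparable to $a^{20/3}$, it follows that $H'=a_1^5\bigl(1+\bo(a^{46/3})\bigr)>0$.
Hence $a'$ is comparable to $a^{5/3}$, and $\eta':=(H')^{1/4}$ satisfies
\begin{equation*}
\frac{\eta'}{a'}=\frac{(H')^{1/5}}{a_1}=1+\bo(a^{46/3}).
\end{equation*}
Furthermore,
\begin{equation*}
\frac{b'}{(a')^2}-1=\frac{b_1(H')^5}{(a')^2}=\bo(a^{4+100/3-10/3})=\bo(a^{34}).
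\end{equation*}
Now $(a')^9$ and $(a')^{18}$ are comparable to $a^{15}$ and $a^{30}$.
Since $46/3>15$ and $34>30$, the claim follows, with $a'<a/2$.

Every trajectory through $\Omega$ thus converges to the cycle and accumulates at both saddles.
But every trajectory of a Morse Hamiltonian on a closed surface is periodic or converges to an equilibrium.
No trajectory through $\Omega$ can be asymptotic to one of these.
\end{proof}

\section{Statistics on $\M$ extend to $\B$}\label{sec:statistics}
Let $m$ be the invariant volume of the template, normalized to have mass one.

\begin{Co}
Under the hypotheses of Theorem \ref{th:main}, the following hold.
\begin{enumerate}
\item For almost every $x\in\B$, the time average of every continuous function along $\phi_t(x)$ converges, and equals its time average along $\phi_t(P(x))$.
If the template is ergodic, this is its integral with respect to $m$.
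\item If the template is mixing, then $(\phi_t)_*\varrho\to m$ weakly for every absolutely continuous probability measure $\varrho$ on $\B$.
\end{enumerate}
\end{Co}

\begin{proof}
The first claim follows from Birkhoff's theorem on $\M$ and the second and third properties in Definition \ref{def:phase}.
For the second claim, let $u$ be bounded and continuous.
By dominated convergence, $\int u\circ\phi_t\,d\varrho-\int u\circ\phi_t\,d(P_*\varrho)\to0$.
The measure $P_*\varrho$ is absolutely continuous, so the second integral tends to $\int u\,dm$ by mixing.
\end{proof}

\section{Further generalizing our methods}\label{sec:general}
\subsection{Non-compact templates and mechanical systems}
The phase space of a mechanical template is not compact, but a proper energy can stand in for compactness.

\begin{Co}\label{co:noncompact}
Let $f$ be a smooth vector field, and let $G$ be a smooth submersion into $\R^d$ such that $\D G\,f=AG$, where all eigenvalues of $A$ have negative real part.
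Suppose that the dynamics on $\M=G^{-1}(0)$, which may be non-compact, preserve a volume and a smooth proper function $H:\M\to[0,\infty)$.
Then almost every trajectory starting in some neighborhood of $\M$ converges exponentially to a trajectory in $\M$.
\end{Co}

\begin{proof}
Fix $k>0$, and choose a regular value $k'>k+3$ of $H$.
Near the compact set $\{H\leq k'\}$ use product coordinates $(p,G)$, in which $\dot p=g(p)+h(p,G)$ and $h(p,0)=0$.
Since $|\frac{d}{dt}H(p)|\leq C|G|$, trajectories starting with $H(p)<k$ and $|G|$ small enough remain in $\{H<k+1\}$.

Cut off $h$ outside a small ball in $G$.
Multiply the equation for $p$ by a function of $H$ which equals one on $[0,k+1]$ and vanishes beyond $k+2$.
Extend it by zero to the double of $\{H\leq k'\}$, which is a closed manifold.
The new template is conservative, the assumption of \S\ref{sec:A2} holds, and the trajectories just described are unchanged.
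Theorem \ref{th:main} applies on each component.
The asymptotic phases of these trajectories lie in $\{H\leq k+1\}$, where the template is also unchanged.
Now let $k\to\infty$.
\end{proof}

For instance, let a mechanical system, possibly underactuated, carry a virtual constraint $\varphi(q)=0$ with invertible decoupling matrix.
Feedback can then impose $\ddot\varphi+k_1\dot\varphi+k_0\varphi=0$, and we take $G=(\varphi,\dot\varphi)$.
If the constrained dynamics are Hamiltonian with a proper energy bounded below, Corollary \ref{co:noncompact} applies for \textit{every} choice of gains $k_0,k_1>0$.
Only forces have been prescribed, so the closed loop is a physical vector field.

\subsection{Limitations}
The counterexample of Theorem \ref{th:counter} depends on exact relations among its rates and coefficients.
We do not know whether a \textit{generic} exponentially stable anchor of a conservative template has asymptotic phase almost everywhere when $d\geq2$.
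Our results also give no uniform bound on the time needed to lock onto a template trajectory, and they do not treat hybrid templates with impacts.

\section{Discussion}
Normal hyperbolicity supplies two things at once: the invariant manifold survives perturbation, and trajectories near it have asymptotic phase.
For conservative templates the second of these can be had much more cheaply.
If the transverse dynamics have one of the forms in \S\ref{sec:assumptions}, any exponential rate of attraction suffices, at the cost of a null set of initial conditions.
The phase map need not be designed, and the template need not be understood beyond the fact that it preserves volume.

Two observations account for this.
Pesin theory gives an asymptotic phase to most points deep inside a tube around the template.
Conservation of volume shows that trajectories arrive there well spread out, so that ``most'' becomes ``almost all''.
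Theorem \ref{th:counter} shows how an anchor can defeat the second observation by using its transverse variables as a memory, and Theorem \ref{th:noise} shows that a little noise prevents it from doing so.

\appendix
\section{Pesin stable manifolds}\label{app:pesin}
Let $F$ be a $\Cl^2$ diffeomorphism of a closed Riemannian manifold, with an invariant probability measure.
This measure need not be smooth or ergodic, and may have zero Lyapunov exponents.
Let $E^s_x$ be the sum of the Oseledets spaces with negative exponents, and put
\begin{equation*}
W^s(x):=\{x':\dist(F^n(x),F^n(x'))\to0\text{ exponentially}\}.
\end{equation*}
The following is the stable manifold theorem together with the absolute continuity theorem; see \citet{Pes}, \citet[Parts I and II]{KaSt}, \citet{PS89}, and \citet[Chapters 7 and 8]{BP}.

\begin{Prop}\label{prop:pesin}
Almost every point belongs to one of countably many compact sets $\Lambda$ with the following properties.
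Through each $x\in\Lambda$ passes an embedded $\Cl^1$ disk $W_{\mathrm{loc}}(x)\subset W^s(x)$, tangent at $x$ to $E^s_x$ and depending continuously on $x\in\Lambda$ in the $\Cl^1$ topology.
Moreover:
\begin{enumerate}
\item If $x\in\Lambda$ and $x'\in W^s(x)$, then $F^n(x')\in W_{\mathrm{loc}}(F^n(x))$ for all sufficiently large $n$ such that $F^n(x)\in\Lambda$.
\item Fix $x\in\Lambda$ and $\delta>0$.
Take normal coordinates $(a,b)\in E^s_x\times(E^s_x)^\perp$ at $x$, and let $|\cdot|$ be the maximum norm in these coordinates.
If $r$ is small, the disk of each point of $\Lambda\cap\{|(a,b)|\leq r\}$ contains a graph $b=\gamma(a)$, $|a|\leq r$, through that point, with Lipschitz constant at most $\delta$.
Any two such graphs are equal or disjoint.
The holonomy along them between any two slices $\{a=\mathrm{const}\}$ is absolutely continuous, with Jacobian between $1-\delta$ and $1+\delta$.
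\end{enumerate}
\end{Prop}

The last bound is the quantitative form of absolute continuity \citep[Part II, Theorem 4.1]{KaSt}.
It also follows from the usual formula for the Jacobian as an infinite product, which converges uniformly on $\Lambda$ and whose factors tend to one as $r\to0$.

\section{Proofs of \S\ref{sec:motivation} results}\label{app:matching}
\begin{proof}[Proof of Lemma \ref{lem:matching}]
Give $N$ a Riemannian metric whose volume is $m$.
The constants in $\bo(\delta)$ below depend only on $\dim N$.

\emph{Step 1: an autonomous system.}
Put $\theta:=e^{-c/3}$.
For large $n$ we can write $T_n(p)=\exp_{T(p)}v_n(p)$ with $\|v_n\|_{\Cl^2}=\bo(\theta^{3n})$.
Let $\beta$ be a bump function with $\beta(1)=1$, supported so near $1$ that the functions $\beta(y/\theta^n)$ have disjoint supports.
Let $k$ be a smooth diffeomorphism of the circle equal to $y\mapsto\theta y$ near $0$.
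Define $F$ on $N\times S^1$ by
\begin{equation*}
F(p,y):=\Bigl(\exp_{T(p)}\sum_{n\geq n_0}\beta(y/\theta^n)\,v_n(p),\ k(y)\Bigr).
\end{equation*}
The $n$th term of the sum has $\Cl^2$ norm $\bo(\theta^n)$.
For large $n_0$, therefore, $F$ is a $\Cl^2$ diffeomorphism, and
\begin{equation*}
F(p,0)=(T(p),0),\qquad F(p,\theta^n)=(T_n(p),\theta^{n+1})\quad(n\geq n_0).
\end{equation*}
Along $N\times\{0\}$, which we identify with $N$, the derivative of $F$ is $\D T\oplus\theta$.
Apply Proposition \ref{prop:pesin} to $F$ and $m$.
The stable space of $F$ at $p$ is $E_p\oplus\R\partial_y$, where $E_p$ is the stable space of $T$.

Call a pair $(q',q)\in N\times N$ \concept{$n$-linked} if the $F$-trajectories of $(q',\theta^n)$ and $(q,0)$ converge to each other exponentially.
We will construct a measure-preserving bijection between large subsets of $(N,m_n)$ and $(N,m)$ whose graph consists of $n$-linked pairs.

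\emph{Step 2: stable disks in a small cube.}
Fix a small $\delta>0$.
Let $p$ be a density point of one of the sets $\Lambda\subset N$.
In the coordinates of Proposition \ref{prop:pesin} write $a=(u,y)$, with $u\in E_p$.
Let $Q\subset N$ be the cube $\{|u|\leq r,\ |b|\leq r\}$.
Consider the graphs through the points of $\Lambda\cap Q$ with $|b|\leq(1-2\delta)r$.
They stay in $\{|b|\leq r\}$.
Label them $\gamma_\zeta$, where $\zeta=\gamma_\zeta(0,0)$ ranges over a compact set $Z$.
On $\Delta:=\{|u|\leq r\}\times Z$ define, for $\theta^n\leq r$, the continuous injections into $Q$
\begin{equation*}
\iota_n(u,\zeta):=(u,\gamma_\zeta(u,\theta^n)),\qquad\iota_\infty(u,\zeta):=(u,\gamma_\zeta(u,0)).
\end{equation*}
For any $u$ and $u'$, the pair $(\iota_n(u',\zeta),\iota_\infty(u,\zeta))$ is $n$-linked.

Since $p$ is a density point, $m(\iota_\infty(\Delta))\geq(1-\bo(\delta))\,m(Q)$ for small $r$.
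By Proposition \ref{prop:pesin}, Fubini's theorem and \eqref{eq:measures}, for small $r$ and large $n$ we have
\begin{equation}\label{eq:densities}
\iota_n^*m_n=\sigma_n\,du\,d\zeta,\qquad\iota_\infty^*m=\sigma_\infty\,du\,d\zeta,\qquad\sigma_n,\ \sigma_\infty=1+\bo(\delta).
\end{equation}

\emph{Step 3: exact preservation of measure.}
We claim that for small $r$ and large $n$ there is a measure-preserving Borel bijection between subsets of $(Q,m_n)$ and $(Q,m)$, of measure at least $(1-\bo(\delta))\,m(Q)$, whose graph consists of $n$-linked pairs.

Suppose first that $E_p\neq0$.
Partition $\Delta$ into segments parallel to the first $u$-axis.
On each segment, pair a point $\xi'$ with a point $\xi$ when the integral of $\sigma_n$ up to $\xi'$ equals the integral of $\sigma_\infty$ up to $\xi$.
This pairing preserves $\zeta$ and carries $\sigma_n\,du\,d\zeta$ to $\sigma_\infty\,du\,d\zeta$.
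By \eqref{eq:densities} it omits only a fraction $\bo(\delta)$ of each segment.
Transporting it by $\iota_n$ and $\iota_\infty$ proves the claim.

Suppose instead that $E_p=0$.
There is no coordinate $u$ to adjust, and we show that $\sigma_n=\sigma_\infty$ almost everywhere.
Let $N_0$ be the $T$-invariant set of points $q$ with $E_q=0$.
For almost every $q\in N_0$ and every $n\geq n_0$, at most one point $q'$ is $n$-linked to $q$.
Indeed, by Poincar\'e recurrence and the first part of Proposition \ref{prop:pesin}, two such points would eventually be carried by $F$ into a single graph over the $y$-axis, at the same value of $y$.
Write $q'=\Omega_n(q)$ when this point exists.

All of the maps $\iota_n\circ\iota_\infty^{-1}$ are thus, up to null sets, restrictions of $\Omega_n$, whatever cube and whatever $\delta$ were used to define them.
Let $J_n$ be the Jacobian of $\Omega_n$ with respect to $m$ and $m_n$ on the domain of such a map.
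By uniqueness,
\begin{equation*}
\Omega_{n+j}\circ T^j=T_{n+j-1}\circ\cdots\circ T_n\circ\Omega_n .
\end{equation*}
By \eqref{eq:measures} and the invariance of $m$, it follows that $J_n(q)=J_{n+j}(T^j(q))$ almost everywhere that both sides are defined.

Now apply Step 2 with an arbitrary $\delta'>0$.
It covers almost all of $N_0$ by countably many sets, on each of which $J_{n'}=1+\bo(\delta')$ almost everywhere, for all large $n'$.
Almost every point of such a set returns to it infinitely often.
Hence $J_n=1+\bo(\delta')$ almost everywhere.
Since $\delta'$ is arbitrary, $J_n=1$, and $\iota_\infty\circ\iota_n^{-1}$ is the bijection claimed.

\emph{Step 4: conclusion.}
Step 3 applies to all sufficiently small cubes about almost every point of $N$.
By the Vitali covering theorem, finitely many disjoint such cubes have total measure at least $1-\delta$.
Choose one $n\geq n_0$ which is large enough for all of them, and let $V$ be the union of their bijections.
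By \eqref{eq:measures}, $T^{-n}\circ V\circ T^{(n)}$ is a matching of size $1-\bo(\delta)$.
\end{proof}

\section{Proofs of \S\ref{sec:noise} results}\label{app:noise}
\begin{proof}[Proof of Theorem \ref{th:noise}]
The fields $\tilde Y_j$ preserve $|y|$, so \eqref{eq:adapted} holds along every solution of \eqref{eq:sde}.
The solution thus remains in $U$, and $|y_t|\leq re^{-\mu_0t}$.
It suffices to show that $p_t:=\pi(x_t)$ almost surely converges exponentially to a template trajectory.
This is a Borel property of the path, since by compactness of $\M$ it defines a countable union of closed sets.

Write $\D\pi\,f=g\circ\pi+\sum_jc_j\,Y_j\circ\pi$, with smooth functions $c_j$ vanishing on $\M$.
Then
\begin{equation}\label{eq:closed}
dp_t=g(p_t)\,dt+\varepsilon e^{-\nu t}\sum_jY_j(p_t)\circ d\tilde w^j_t,
\qquad
\tilde w^j_t:=w^j_t+\frac1\varepsilon\int_0^te^{\nu\tau}c_j(x_\tau)\,d\tau.
\end{equation}
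The last integrand is $\bo(e^{-(\mu_0-\nu)\tau})$, with a deterministic constant.
Novikov's condition therefore holds on $[0,\infty)$.
By Girsanov's theorem \citep[\S3.5]{KaSh}, $\tilde w$ is a Brownian motion under an equivalent probability measure, which we use from now on.

Equation \eqref{eq:closed} is now a closed equation on $\M$.
Let $\Psi^\lambda_{n,t}$, for $0\leq t\leq1$ and $0\leq\lambda\leq\varepsilon$, be the solution map of
\begin{equation*}
dp=g(p)\,dt+\lambda e^{-\nu t}\sum_jY_j(p)\circ d\tilde w^j_{n+t}.
\end{equation*}
These maps are diffeomorphisms, smooth in $(p,\lambda)$, and their $\Cl^3$ norms on $\M\times[0,\varepsilon]$ have an integrable supremum over $t$ \citep[Chapter 4]{Kun}.
The suprema are identically distributed in $n$.
By the Borel--Cantelli lemma they are almost surely at most $n$ for all large $n$.
Since $\Psi^0_{n,t}=\phi_t|_\M$, taking $\lambda=\varepsilon e^{-\nu n}$ shows that the solution map of \eqref{eq:closed} from time $n$ to time $n+t$ is $\bo(ne^{-\nu n})$-close to $\phi_t|_\M$ in $\Cl^2$, uniformly in $t\in[0,1]$.

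Thus, for almost every realization of the noise after time $1$, Theorem \ref{th:complete} applies to the successive time-one maps.
It shows that almost every value of $p_1$ leads to a path converging exponentially to a template trajectory, at integer times and hence at all times.
Finally, $p_1$ is independent of the noise after time $1$, and its law is absolutely continuous because the $Y_j$ span $\T\M$.
Fubini's theorem completes the proof.
\end{proof}

\end{document}
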